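\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{assume}{Assumption}
\newtheorem{example}{Example}

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\diag}{diag}
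\DeclareMathOperator{\tr}{tr}

\title{A Little Diversity Makes Tatonnement Fast\\
in Large Homothetic Fisher Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equilibrium is a more convincing prediction when a simple price adjustment
process finds it quickly. For tatonnement, this depends on the shape of the
utility functions: the process can cycle when goods are perfect substitutes,
and it can be arbitrarily slow when they are perfect complements. This paper
shows that in large homothetic Fisher markets with reserve prices, any amount
of random diversity in tastes removes both obstacles.

In more detail, give the buyers arbitrary concave utilities that are homogeneous
of degree one, and multiply the usefulness of each good to each buyer by an
independent lognormal factor with parameter $\sigma\le1$. With high probability,
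tatonnement with a constant step size then converges linearly to an approximate
equilibrium, at rate $\Omega(\sigma^3/\kappa^{3/2})$. Here $\kappa$ bounds the
ratio of the money that could be spent on a good to its reserve price. The final
error is nearly linear in the largest budget, with a polynomial coefficient.
In the limit of infinitely many buyers, the rate is the best possible worst case
rate for a constant step size, up to a constant factor. The result extends to
asynchronous updates with bounded delays. As it covers Leontief utilities, it
answers a question of Cole and Tao.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Can sellers who see only the demand for their own goods find equilibrium prices
quickly? Not in every market, presumably, for computing an equilibrium is
PPAD-hard even when buyers have fixed budgets~\cite{CT09,VY11}. The standard
tractable class consists of the homothetic Fisher markets, whose equilibria are
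captured by the Eisenberg--Gale convex program. It includes linear, Leontief,
CES, and nested CES utilities.

The natural process for the sellers is tatonnement, in which each price moves in
the direction of its excess demand. Yet even within this class it fails in two
opposite ways. With linear utilities demand reacts too strongly, and the prices
can cycle forever~\cite[Example 1]{CT19}. With Leontief utilities demand may
hardly react at all.

\begin{example}
\label{ex:slow}
Two goods have unit supply and reserve price $1/10$, and the budgets sum to $1$.
Every buyer has utility $\min\{x_1,x_2/(1-d)\}$ for a small $d>0$. At all prices
$x_2=(1-d)x_1$. So in equilibrium good 2 is at its reserve price, and
$p_1/p_2\ge9$. Now start from equal prices and repeatedly multiply $p_j$ by
$\exp(\lambda\min\{x_j-1,1\})$, subject to the reserve price. Each round raises
$\log(p_1/p_2)$ by at most $2\lambda d$. Thus $\Omega(1/(\lambda d))$ rounds pass
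before the ratio even doubles, however many buyers there are.
\end{example}

Both failures involve buyers who are exactly alike. Cole and Tao~\cite{CT19}
proposed that a large, varied population should restore fast convergence. For
CES utilities other than Leontief, they proved linear convergence to an
approximate equilibrium, assuming that the nearly linear buyers shift only a
small fraction of the spending in each round. They asked whether some large
market assumption could also supply the strong convexity that Leontief utilities
lack, and whether their results survive asynchronous updating.

We show that one assumption handles both failures, for all concave homogeneous
utilities at once. The utilities may be chosen adversarially. Then each buyer's
taste for each good is perturbed, once and independently, by a random factor of
about $1\pm\sigma$. Let $\kappa\ge1$ bound, for every good, the total budget of
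the buyers interested in it divided by its reserve price. We prove the following.
\begin{itemize}
\item If all budgets are small, then with high probability the update rule
of~\cite{CT19}, with step size $\Theta(\sigma/\sqrt\kappa)$, approaches an
equilibrium at the linear rate $\Omega(\sigma^3/\kappa^{3/2})$
(Theorem~\ref{thm:main}). No elasticity appears in the rate, and the number of
goods affects it only through $\kappa$. The final error is the largest budget
times a polynomial in the other parameters, up to a logarithmic factor.
\item The same holds, with a polynomial loss in $D$, if each seller updates at
least once every $D$ rounds using observations from the last $D$ rounds
(Theorem~\ref{thm:async}).
\item In the limit of infinitely many buyers, no constant step size improves on
$\sigma^3/\kappa^{3/2}$ by more than a constant factor in the worst case
(Theorem~\ref{thm:lower}).
\item In the same limit, homotheticity can be replaced by a condition on the
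distribution of budgets. This uses an additive update rule and yields a much
weaker, though still inverse polynomial, rate (Theorem~\ref{thm:general}).
\end{itemize}

It is to be expected that averaging over tastes makes demand smooth. The main
point is that it also makes demand \emph{responsive}, even if no individual ever
substitutes one good for another. The reason is as follows. Suppose the supplies
change slightly. We can offset the change by handing each buyer a rescaled copy
of the bundle chosen by a buyer with slightly different tastes. The two types
are not equally common, so we also scale the bundle by the ratio of their
frequencies. The resulting allocation uses exactly the new supplies. By
homogeneity, the last scaling reduces the Eisenberg--Gale objective by the
relative entropy between the taste distribution and a shift of itself, and this
is only quadratic in the shift. So the optimal welfare is a smooth function of
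the supplies. Dually, the potential function that tatonnement descends grows
quadratically around its minimum.

\paragraph{Related work}
Cole and Fleischer~\cite{CF08} proved fast convergence of an asynchronous
tatonnement for gross substitutes markets with bounded elasticities. Cheung, Cole
and Devanur~\cite{CCD13} interpreted tatonnement as descent on a convex
potential. They obtained a linear rate for complementary CES utilities, and
showed that the worst case rate for Leontief utilities is sublinear. Cheung and
Cole~\cite{CC18} extended the upper bounds to asynchronous updates, and
Avigdor-Elgrabli, Rabani and Yadgar~\cite{ARY14} treated nested CES-Leontief
utilities. For general homothetic markets, Goktas, Zhao and
Greenwald~\cite{GZG23} gave an $O(1/t)$ bound, which requires bounded elasticity.
For linear markets, Nan, Gao and Kroer~\cite{NGK25} proved linear convergence to
a neighborhood of the equilibrium with no large market assumption, but their step
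size and rate shrink with the desired error. Chen, Jiang and So~\cite{CJS25} gave
a faster method for these markets, based on an artificially smoothed demand.

The closest work is~\cite{CT19}, whose update rule and two-lemma outline we
adopt. Its assumption concerns the spending along the trajectory and is not
comparable to ours. In a diverse linear market, the fraction of the spending that
a step of a given size can shift does not vanish as buyers are added. So the
error term in~\cite{CT19} stays positive even for an infinite population, while
ours tends to zero.

That aggregation regularizes demand is an old theme in economics.
Houthakker~\cite{Ho55} obtained a Cobb--Douglas aggregate from Pareto distributed
Leontief units. Dierker, Dierker and Trockel~\cite{DDT84} used random rescalings
of the goods to obtain differentiable mean demand. Our perturbation is of this
kind. Grandmont~\cite{Gr92} showed that such rescalings yield stability when their
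distribution is sufficiently \emph{flat}; see also Quah~\cite{Qu97}. We need an
explicit modulus for arbitrarily \emph{concentrated} distributions.
Hildenbrand~\cite{Hi83} derived the law of demand from a decreasing income
density, and Theorem~\ref{thm:general} builds on his argument. Wang~\cite{Wa26}
derives local stability from diversified preferences over many commodities.

Perturbing a worst case instance is the approach of smoothed
analysis~\cite{ST04}. Gaussian smoothing is standard in optimization~\cite{DBW12},
as is the Gaussian change of measure in probability. Afiouni and
Kroer~\cite{AK26} transfer convergence from a limit market to sampled markets in
the setting of pacing dynamics.

\paragraph{Roadmap}
Section~\ref{sec:prelim} gives the model and the main theorem.
Section~\ref{sec:overview} derives the theorem from three lemmas, which are
proved in Sections~\ref{sec:progress}--\ref{sec:finite}. Section~\ref{sec:async}
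treats asynchronous updates. Section~\ref{sec:further} states the lower bound and
the non-homothetic result, and Section~\ref{sec:discussion} lists open questions.
The appendix contains the remaining proofs.

\section{Preliminaries}
\label{sec:prelim}

Vectors are in bold and $\|\cdot\|$ is the Euclidean norm. The product $\circ$,
quotients, $\exp$ and $\log$ act on vectors coordinatewise.

\paragraph{Fisher market}
There are $n$ divisible goods in unit supply and $m$ buyers. Buyer $i$ has budget
$e_i>0$ and utility function $u_i$. We scale money so that $\sum_ie_i=1$, and
write $e_{\max}=\max_ie_i$. A \emph{demand} of buyer $i$ at prices $\p$ is a
maximizer $\x_i$ of $u_i$ subject to $\p\cdot\x_i\le e_i$. We write
$x_j=\sum_ix_{ij}$ for the total demand and $z_j=x_j-1$ for the excess demand.

As in~\cite{CT19}, good $j$ has a reserve price $r_j\in(0,1]$. Let $r=\min_jr_j$
and $\B=\prod_j[r_j,2]$. Prices $\p^*\ge\br$ are an \emph{equilibrium} if, for
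some choice of demands, $z_j\le0$ for all $j$, with equality whenever $p_j^*>r_j$.
Every equilibrium lies in $\B$.

\paragraph{Utilities}
Each buyer has a \emph{base utility} $\bar u_i:\rr^n_+\to\rr_+$ which is
continuous, concave, homogeneous of degree one, and not identically zero.
Concavity serves only to ensure that an equilibrium exists, by the usual fixed
point argument. Let $S_i$ be the set of goods on which $\bar u_i$ depends; by
homogeneity, buyer $i$ buys no others. Define
\[
E_j=\sum_{i:\,j\in S_i}e_i,
\qquad
\kappa=\max\Big\{1,\ \max_j\frac{E_j}{r_j}\Big\}.
\]
Always $\kappa\le1/r$. If each buyer cares about only a few goods, $\kappa$ can be
a constant however large $n$ is.

\begin{assume}[Diverse Tastes]
\label{ass:div}
For some $\sigma\in(0,1]$, buyer $i$'s utility is
$u_i(\x)=\bar u_i(\exp(\bxi_i)\circ\x)$, where the \emph{shocks} $\xi_{ij}$ are
independent Gaussians with mean $0$ and variance $\sigma^2$.
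\end{assume}

\paragraph{Remark}
The shocks are drawn once, before the process starts. For linear and Leontief
utilities they multiply each coefficient by a lognormal factor, so these buyers
remain exactly linear or Leontief. Any further independent randomness, such as a
larger variance, can be absorbed into the base utilities.

\paragraph{The update rule}
Given a step size $\lambda\le1/2$, tatonnement sets
\begin{equation}
\label{eq:rule}
p_j^{t+1}=\max\big\{r_j,\ p_j^t\exp(\lambda\min\{z_j^t,1\})\big\}.
\end{equation}
Equivalently, $p_j^{t+1}=p_j^t\exp(\lambda T_j(z_j^t))$, where, at the current
price $p_j$,
\[
T_j(z)=\max\{-\ell_j,\min\{z,1\}\},\qquad \ell_j=\lambda^{-1}\log(p_j/r_j).
\]
A price can rise only if it is below $1$, so prices that start in $\B$ stay there.

\paragraph{The potential function}
Let $f_i(\p)=e_i\log\max_{\p\cdot\x\le e_i}u_i(\x)$. If $u_i(\x)>0$, then $\x$ can
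be rescaled to cost $e_i$ at any prices $\q>0$. Since $\log a\le a-1$, this gives
\begin{equation}
\label{eq:basic}
f_i(\q)\ \ge\ e_i\log u_i(\x)+e_i-\q\cdot\x .
\end{equation}
For a demand $\x_i$ at $\p$, this reads $f_i(\q)\ge f_i(\p)-(\q-\p)\cdot\x_i$. So
$f_i$ is convex, $-\x_i$ is a subgradient, and for any choice of demands,
\begin{equation}
\label{eq:monotone}
(\q-\p)\cdot(\x(\q)-\x(\p))\le0 .
\end{equation}

Define $\bar f_i$ in the same way from $\bar u_i$, so that
$f_i(\p)=\bar f_i(\p\circ\exp(-\bxi_i))$. By homogeneity, $\bar f_i$ is
$e_i$-Lipschitz in $\y=\log\p$ for the maximum norm. It is therefore
differentiable at almost every $\y$, and there the base demand is unique. Let
$\bw_i(\y)$ be its vector of budget shares. Then at any fixed $\p$, almost surely,
buyer $i$ spends $e_iw_{ij}(\y-\bxi_i)$ on good $j$.

\paragraph{The mean market}
Let $g$ be the density of $\bxi_i$. The mean spending and mean demand are
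\[
W_j(\p)=\sum_ie_i\int w_{ij}(\bu)\,g(\y-\bu)\,d\bu,
\qquad X_j(\p)=W_j(\p)/p_j .
\]
They are smooth, $W_j\le E_j$, and $\sum_jW_j=1$. The \emph{mean market} with
supplies $\bs$ has excess demand $\bZ=\bX-\bs$ and convex potential
\[
F(\p)=\bs\cdot\p+\sum_i\Ex f_i(\p),\qquad\nabla F=-\bZ .
\]
Its equilibria are defined as before, using $\bZ$. With unit supplies, it
describes the limit in which every buyer is split into infinitely many
independently perturbed buyers.

We can now state the main result. Put
\[
\alpha=\frac{\lambda\sigma^2}{96\kappa},\qquad
K=\frac{256}{\sigma^2}\Big(3n+\log\frac2r\Big).
\]

\begin{theorem}
\label{thm:main}
There is an absolute constant $c>0$ with the following property. Suppose that
Assumption~\ref{ass:div} holds, that $\epsilon,\beta\in(0,1/2]$, and that
\begin{equation}
\label{eq:large}
e_{\max}\le\frac{c\,\epsilon\,\sigma^5r^4}{n^3\log\frac{n}{\epsilon\beta\sigma r}} .
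\end{equation}
Then with probability at least $1-\beta$, for every equilibrium $\p^*$ of the
realized market, every $\lambda\le\sigma/(240\sqrt\kappa)$, every $\p^0\in\B$, and
every way of breaking ties, rule~\eqref{eq:rule} satisfies
\[
\|\p^t-\p^*\|^2\le K(1-\alpha)^t+\epsilon^2\qquad\text{for all }t\ge0 .
\]
In the mean market with unit supplies, the bound holds with $\epsilon=0$ and
without condition~\eqref{eq:large}.
\end{theorem}

With the largest permitted step size, the prices are within $2\epsilon$ of $\p^*$
after $O(\kappa^{3/2}\sigma^{-3}\log\frac n{\epsilon\sigma r})$ rounds, and they
remain there.

\section{An Outline of the Analysis}
\label{sec:overview}

We view tatonnement in the realized market as tatonnement in a mean market whose
sellers observe demand with some error. We need a lower bound on the progress in
one round, an upper bound on the progress still to be made, and a bound on the
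error.

In the first two lemmas, the supplies are any numbers $s_j\in[1/2,3/2]$. Define
\[
P_j(\p)=p_j\,Z_j\,T_j(Z_j)\ge0,\qquad \omega_j(\p)=\sqrt{Z_j+2},\qquad
\eta=\lambda\sqrt\kappa/\sigma .
\]
Note that $\omega_j^2\ge X_j+1/2$. The first lemma lets only some of the sellers
update, as this will be needed in Section~\ref{sec:async}.

\begin{lemma}
\label{lem:prog}
Let $\p\ge\br$ and $\eta\le1/240$. Let $U$ be a set of goods, with an observation
$\tilde z_j\ge-1$ for each $j\in U$. Put $\delta_j=T_j(\tilde z_j)$ for $j\in U$
and $\delta_j=0$ otherwise, and let $p_j'=p_j\exp(\lambda\delta_j)$. Define the
movement and the noise by
\[
M=\sum_jp_j\,\omega_j(\p)^2\delta_j^2,\qquad
N=\sum_{j\in U}p_j\Big(\sqrt{\tilde z_j+2}-\omega_j(\p)\Big)^2 .
\]
Then
\begin{gather}
\label{eq:prog}
F(\p)-F(\p')\ge\lambda\Big(\frac14\sum_{j\in U}P_j(\p)+\frac M{48}-40N\Big),\\
\label{eq:drift}
\sum_jp_j\big(\omega_j(\p')-\omega_j(\p)\big)^2\le2\eta^2M .
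\end{gather}
\end{lemma}

\begin{lemma}
\label{lem:dist}
Let $\p^*\in\B$ be an equilibrium of the mean market. For every $\p\in\B$,
\[
\frac{\sigma^2}{256}\|\p-\p^*\|^2\ \le\ F(\p)-F(\p^*)\ \le\
\frac{12\kappa}{\sigma^2}\sum_jP_j(\p).
\]
\end{lemma}

Let $\bR(\p)=\x(\p)-\bX(\p)$ be the sampling error. It can be as large as about
$\sqrt{e_{\max}}$, which is too large for our purposes. However, it varies slowly
with $\p$, so most of it can be charged to the supplies.

\begin{lemma}
\label{lem:sample}
There is an absolute constant $c'>0$ with the following property. Let
$\theta\in(0,1/20]$ and $\epsilon,\beta\in(0,1/2]$, and suppose that
\[
e_{\max}\le\frac{c'\theta^2\epsilon\,\sigma r^3}
{n^2\log\frac n{\theta\epsilon\beta\sigma r}} .
\]
Then with probability at least $1-\beta$, for all $\p,\q\in[r,4]^n$ and all
choices of demands,
\[
\|\bR(\p)-\bR(\q)\|_\infty\le\theta(\|\p-\q\|_\infty+\epsilon)
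\qquad\text{and}\qquad\|\bR(\p)\|_\infty\le1/2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta=\sigma^2\sqrt{r/n}/2000$. For small enough $c$,
condition~\eqref{eq:large} implies the hypothesis of Lemma~\ref{lem:sample}.
Assume that its conclusion holds.

Let $\p^*$ be an equilibrium of the realized market, and compute $\bR(\p^*)$ from
the equilibrium demands. Consider the mean market with supplies
$s_j=1-R_j(\p^*)\in[1/2,3/2]$. At any prices,
\[
\z(\p)-\bZ(\p)=\bR(\p)-\bR(\p^*).
\]
Hence $\p^*$ is also an equilibrium of this mean market, and
\begin{equation}
\label{eq:err}
\|\z^t-\bZ(\p^t)\|_\infty\le\theta(\|\p^t-\p^*\|+\epsilon).
\end{equation}

Write $\Phi^t=F(\p^t)-F(\p^*)$. We apply Lemma~\ref{lem:prog} with $U$ the set of
all goods and $\tilde z_j=z_j^t$. As $\sqrt{z_j^t+2}\ge1$, we have
$|\sqrt{z_j^t+2}-\omega_j|\le|z_j^t-Z_j|$. By~\eqref{eq:err}, the bound
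$p^t_j\le2$, and the left inequality of Lemma~\ref{lem:dist},
\[
40N\le160\,n\theta^2\Big(\frac{256\,\Phi^t}{\sigma^2}+\epsilon^2\Big)
\le\frac{\sigma^2}{96\kappa}\Big(\Phi^t+\frac{\sigma^2\epsilon^2}{256}\Big),
\]
where the last step uses $r\le1/\kappa$. By the right inequality,
$\frac14\sum_jP_j(\p^t)\ge\sigma^2\Phi^t/(48\kappa)$. So~\eqref{eq:prog} yields
\[
\Phi^{t+1}\le(1-\alpha)\Phi^t+\alpha\,\frac{\sigma^2\epsilon^2}{256},
\qquad\text{and thus}\qquad
\Phi^t\le(1-\alpha)^t\Phi^0+\frac{\sigma^2\epsilon^2}{256}.
\]
The Lipschitz property of the $\bar f_i$ gives
$\Phi^0\le\bs\cdot\p^0+\log(2/r)\le3n+\log(2/r)$. One more use of the left
inequality of Lemma~\ref{lem:dist} proves the bound. For the mean market with
unit supplies, the same argument applies with $N=0$.
\end{proof}

\section{Proving the Progress Lemma}
\label{sec:progress}

We first show that the square root of the mean spending is Lipschitz in the
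logarithms of the prices.

\begin{lemma}
\label{lem:smooth}
For all positive $\p$ and $\p'$,
\[
\sum_j\Big(\sqrt{W_j(\p')}-\sqrt{W_j(\p)}\Big)^2
\le\frac1{4\sigma^2}\sum_jE_j\log^2\frac{p_j'}{p_j}.
\]
\end{lemma}

\begin{proof}
Let $W_{ij}$ and $W'_{ij}$ be buyer $i$'s terms in $W_j(\p)$ and $W_j(\p')$. They
depend only on the prices in $S_i$. So when considering buyer $i$, we may suppose
that $\y'=\log\p'$ agrees with $\y$ outside $S_i$. The triangle inequality in
$L^2(w_{ij}(\bu)\,d\bu)$, together with $\sum_jw_{ij}=1$, gives
\begin{align*}
\sum_j\Big(\sqrt{W'_{ij}}-\sqrt{W_{ij}}\Big)^2
&\le e_i\int\Big(\sqrt{g(\y'-\bu)}-\sqrt{g(\y-\bu)}\Big)^2d\bu\\
&=2e_i\Big(1-\exp\Big(-\frac{\|\y'-\y\|^2}{8\sigma^2}\Big)\Big)
\le\frac{e_i}{4\sigma^2}\sum_{j\in S_i}(y'_j-y_j)^2 .
\end{align*}
By the triangle inequality in $\rr^m$,
$(\sqrt{W_j(\p')}-\sqrt{W_j(\p)})^2\le\sum_i(\sqrt{W'_{ij}}-\sqrt{W_{ij}})^2$.
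Summing over $i$ and $j$ completes the proof.
\end{proof}

The next claim compares the step a seller takes with the step it would take given
an exact observation. It is proved in the appendix.

\begin{claim}
\label{clm:scalar}
Let $\ell\ge0$ and $T(z)=\max\{-\ell,\min\{z,1\}\}$. For $z,\tilde z\ge-3/2$, put
$\omega=\sqrt{z+2}$ and $\zeta=|\sqrt{\tilde z+2}-\omega|$. Then
\[
\omega^2T(\tilde z)^2\le6\,zT(z)+72\zeta^2
\qquad\text{and}\qquad
z\,T(\tilde z)\ge\tfrac12zT(z)-36\zeta^2 .
\]
Moreover, $\sqrt{zT(z)}$ is a $2\sqrt3$-Lipschitz function of $\omega$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:prog}]
For $a\in[0,1]$, let $\p(a)$ have coordinates $p_j\exp(a\lambda\delta_j)$. Put
$W_j=W_j(\p)$ and $h_j(a)=|\sqrt{W_j(\p(a))}-\sqrt{W_j}|$. Since
$E_j\le\kappa p_j$ and $\omega_j^2\ge1/2$, Lemma~\ref{lem:smooth} gives
\begin{equation}
\label{eq:h}
\sum_jh_j(a)^2\le\frac{\eta^2}4\sum_jp_j\delta_j^2\le\frac{\eta^2M}2 .
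\end{equation}
Integrating the derivative of $F$ along $\p(a)$ yields
\begin{align*}
F(\p')-F(\p)={}&-\lambda\sum_jp_jZ_j\delta_j
+\sum_js_jp_j\big(\exp(\lambda\delta_j)-1-\lambda\delta_j\big)\\
&-\lambda\int_0^1\sum_j\delta_j\big(W_j(\p(a))-W_j\big)\,da .
\end{align*}
As $|\delta_j|\le1$ and $\lambda\le\eta$, the second term is at most
$\frac32\lambda^2\sum_jp_j\delta_j^2\le3\lambda\eta M$. For the third term, note
that $|W_j(\p(a))-W_j|\le2\sqrt{W_j}\,h_j+h_j^2$ and $\sum_jW_j\delta_j^2\le M$.
By Cauchy--Schwarz and~\eqref{eq:h}, this term is at most
$\lambda(\sqrt2\,\eta+\eta^2/2)M\le2\lambda\eta M$. Since $5\eta\le1/48$,
\[
F(\p)-F(\p')\ge\lambda\Big(\sum_jp_jZ_j\delta_j-\frac M{48}\Big).
\]
Let $A=\sum_{j\in U}P_j(\p)$. Claim~\ref{clm:scalar} gives $M\le6A+72N$, and then
\[
\sum_jp_jZ_j\delta_j\ge\frac A2-36N\ge\frac A4+\frac M{24}-39N .
\]
This proves~\eqref{eq:prog}.

For~\eqref{eq:drift}, observe that $\omega_j^2$ is $X_j$ plus a positive constant.
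So $\omega_j$ changes by no more than $\sqrt{X_j}$ does, and
\[
p_j\big(\omega_j(\p')-\omega_j(\p)\big)^2
\le\Big(\exp(-\lambda\delta_j/2)\sqrt{W_j(\p')}-\sqrt{W_j}\Big)^2
\le4h_j(1)^2+\lambda^2\delta_j^2W_j .
\]
By the first inequality in~\eqref{eq:h}, these sum to at most
$\eta^2\sum_jp_j(1+X_j)\delta_j^2\le2\eta^2M$.
\end{proof}

\section{Bounding the Distance to the Equilibrium}
\label{sec:dist}

By convexity, $F$ lies above its tangent plane at $\p$, which has slope
$\bs-\bX(\p)$. The following lemma is the heart of the paper. It says that the
demands in this slope may be multiplied by arbitrary factors, at only a second
order cost.

\begin{lemma}
\label{lem:key}
For all positive vectors $\p$, $\q$ and $\btau$,
\[
F(\q)\ge F(\p)+\sum_j(q_j-p_j)\big(s_j-\tau_jX_j(\p)\big)
-\frac3{2\sigma^2}\sum_jE_j\frac{(\tau_j-1)^2}{\tau_j}.
\]
\end{lemma}

\begin{proof}
Fix a buyer $i$, and let $\x_i(\bxi)$ be its demand at $\p$ when its shock is
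$\bxi$. Put $v_j=\log\tau_j$ for $j\in S_i$, and $v_j=0$ otherwise. To the buyer
with shock $\bxi$ we assign the bundle
\[
\x_i'(\bxi)=\frac{g(\bxi+\bv)}{g(\bxi)}\;\exp(\bv)\circ\x_i(\bxi+\bv).
\]
A change of variables shows that $\Ex\,\x_i'=\btau\circ\Ex\,\x_i$. By homogeneity,
\begin{align*}
e_i\log\bar u_i\big(\exp(\bxi)\circ\x_i'(\bxi)\big)
&=e_i\log\frac{g(\bxi+\bv)}{g(\bxi)}
+e_i\log\bar u_i\big(\exp(\bxi+\bv)\circ\x_i(\bxi+\bv)\big)\\
&=e_i\log\frac{g(\bxi+\bv)}{g(\bxi)}+\bar f_i\big(\p\circ\exp(-\bv-\bxi)\big).
\end{align*}
The two terms have expectations $-e_i\|\bv\|^2/(2\sigma^2)$ and
$\Ex f_i(\p/\btau)$.

Let $\Psi=\sum_i\Ex f_i$, and evaluate $W_j$ and $X_j$ at $\p$. We substitute
$\x_i'$ in~\eqref{eq:basic}, take expectations, and sum over $i$. As
$\sum_ie_i=\sum_jW_j$, this gives
\[
\Psi(\q)\ge\Psi(\p/\btau)+\sum_jW_j-\sum_jq_j\tau_jX_j
-\frac1{2\sigma^2}\sum_jE_j\log^2\tau_j .
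\]
By convexity, $\Psi(\p/\btau)\ge\Psi(\p)+\sum_jW_j(1-1/\tau_j)$. Since
$2-1/\tau=\tau-(\tau-1)^2/\tau$, we obtain
\[
\Psi(\q)\ge\Psi(\p)-\sum_j(q_j-p_j)\tau_jX_j
-\sum_j\Big(W_j\frac{(\tau_j-1)^2}{\tau_j}+\frac{E_j\log^2\tau_j}{2\sigma^2}\Big).
\]
Finally, $W_j\le E_j/\sigma^2$ and $\log^2\tau\le(\tau-1)^2/\tau$. Adding
$\bs\cdot\q$ to both sides gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
For the right inequality, apply Lemma~\ref{lem:key} with $\q=\p^*$:
\[
F(\p)-F(\p^*)\le\sum_j\Big[(p_j-p_j^*)(s_j-\tau_jX_j)
+\frac{3E_j}{2\sigma^2}\cdot\frac{(\tau_j-1)^2}{\tau_j}\Big].
\]
We choose each $\tau_j$ so that the $j$th term is at most $12\kappa P_j/\sigma^2$.

\smallskip\noindent
{\bf Case 1}: $Z_j\ge-\min\{\ell_j,1/4\}$.\\
Then $X_j\ge1/4$ and $T_j(Z_j)=\min\{Z_j,1\}$. Take $\tau_j=s_j/X_j$. The first
part of the term vanishes, and
\[
\frac{(\tau_j-1)^2}{\tau_j}=\frac{Z_j^2}{s_jX_j}\le8Z_jT_j(Z_j).
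\]
Here we used $s_jX_j\ge1/8$ if $Z_j\le1$, and $s_jX_j\ge Z_j/2$ if $Z_j>1$. The
bound follows since $E_j\le\kappa p_j$.

\smallskip\noindent
{\bf Case 2}: $Z_j<-\min\{\ell_j,1/4\}$.\\
Then $|T_j(Z_j)|\ge\min\{\ell_j,1/4\}$. Take $\tau_j=1$. The term is at most
\[
(p_j-r_j)|Z_j|\le p_j\min\{1,\lambda\ell_j\}\,|Z_j|\le4P_j .
\]

For the left inequality, let $\bd=\p-\p^*$ and $X_j^*=X_j(\p^*)$. Then
$|d_j|\le2$, and the equilibrium condition gives $d_j(s_j-X_j^*)\ge0$. By
Lemma~\ref{lem:key} at the base point $\p^*$, and as $E_j\le1$,
\[
F(\p)-F(\p^*)\ge\sum_j\Big[d_j(s_j-\tau_jX_j^*)
-\frac3{2\sigma^2}\cdot\frac{(\tau_j-1)^2}{\tau_j}\Big].
\]
If $X_j^*\ge1/4$, take $\tau_j=1-\sigma^2d_j/16\ge7/8$. The $j$th term is then at
least $\sigma^2d_j^2(\frac1{64}-\frac{12}{7\cdot256})\ge\sigma^2d_j^2/256$. If
$X_j^*<1/4$, then $p_j^*=r_j$ and so $d_j\ge0$. With $\tau_j=1$, the term is at
least $d_j/4\ge d_j^2/8$.
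\end{proof}

\section{From the Mean Market to the Realized Market}
\label{sec:finite}

An individual demand can jump. But on average a small price change moves it only
a little, even in absolute value. Let $\Lambda=16n/(\sigma r^2)$.

\begin{lemma}
\label{lem:var}
If all coordinates of $\p$ and $\q$ are at least $r/2$, then for every $j$,
\[
\sum_i\Ex\,|x_{ij}(\p)-x_{ij}(\q)|\le\Lambda\|\p-\q\|_\infty .
\]
In particular, $|X_j(\p)-X_j(\q)|\le\Lambda\|\p-\q\|_\infty$.
\end{lemma}

\begin{proof}
Fix $i$. For $a>0$, let $\bw^a(\y)=\Ex\,\bw_i(\y-a\bxi_i)$. The function
$\p\mapsto\Ex\bar f_i(\p\circ\exp(-a\bxi_i))$ is smooth and convex. Its Hessian is
$e_i\diag(\p)^{-1}(\diag\bw^a-\nabla\bw^a)\diag(\p)^{-1}$. So
$\diag\bw^a-\nabla\bw^a$ is symmetric and positive semidefinite, and its operator
norm is at most its trace. As $\bw^a$ is a probability vector,
$\|\nabla\bw^a\|\le2-\tr\nabla\bw^a$. Gaussian integration by parts gives, for
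every $\y$,
\[
-\Ex\tr\nabla\bw^a(\y-\bxi_i)=\sigma^{-2}\,\Ex[\bxi_i\cdot\bw^a(\y-\bxi_i)]
\le\sqrt n/\sigma .
\]
Integrating along a segment, we obtain
\[
\Ex\|\bw^a(\y-\bxi_i)-\bw^a(\y'-\bxi_i)\|\le\frac{3\sqrt n}\sigma\|\y-\y'\| .
\]
As $a\to0$, $\bw^a\to\bw_i$ almost everywhere, so the same bound holds for $\bw_i$.

For $\y=\log\p$ and $\y'=\log\q$, we have
$\|\y-\y'\|\le2\sqrt n\,\|\p-\q\|_\infty/r$. Since $x_{ij}=e_iw_{ij}/p_j$,
\[
\Ex\,|x_{ij}(\p)-x_{ij}(\q)|
\le e_i\Big(\frac2r\cdot\frac{6n}{\sigma r}+\frac4{r^2}\Big)\|\p-\q\|_\infty
\le e_i\Lambda\|\p-\q\|_\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $h=\theta\epsilon/(12\Lambda)$; note that $h\le r/2$. For $\p\in[r,4]^n$, let
$\hat\p$ be obtained by rounding each coordinate up to a multiple of $rh^2$. Fix a
good $j$. Let $\hat\p^+$ and $\hat\p^-$ be $\hat\p$ with coordinate $j$ raised and
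lowered by $h$, respectively.

We first reduce to these finitely many points. We have
$0\le\hat p_k-p_k\le rh^2$ for all $k$, demands are nonnegative, and
$\sum_kx_k(\p)\le1/r$. Hence~\eqref{eq:monotone}, applied to $\p$ and $\hat\p^\pm$,
gives
\[
\pm h\big(x_j(\hat\p^\pm)-x_j(\p)\big)
\le(\hat\p-\p)\cdot\big(\x(\p)-\x(\hat\p^\pm)\big)\le h^2 .
\]
Also $|X_j(\hat\p^\pm)-X_j(\p)|\le2\Lambda h$. So for every choice of demands,
\begin{equation}
\label{eq:sandwich}
R_j(\hat\p^+)-3\Lambda h\le R_j(\p)\le R_j(\hat\p^-)+3\Lambda h .
\end{equation}

Next, consider a pair $(\hat\p^-,\hat\q^+)$ arising from some $\p,\q$ with
$\|\p-\q\|_\infty\le\epsilon$. The two points are within $3\epsilon$ of each other
in the maximum norm, and their coordinates are at least $r/2$. The variables
$Y_i=x_{ij}(\hat\p^-)-x_{ij}(\hat\q^+)$ are almost surely uniquely defined and are
independent. They satisfy $|Y_i|\le2e_{\max}/r$ and, by Lemma~\ref{lem:var},
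$\sum_i\Ex Y_i^2\le6\Lambda\epsilon\,e_{\max}/r$. Bernstein's inequality yields
\[
\Pr\Big[R_j(\hat\p^-)-R_j(\hat\q^+)>\frac{\theta\epsilon}2\Big]
\le\exp\Big(-\frac{\theta^2\epsilon\,r}{50\,\Lambda\,e_{\max}}\Big).
\]
Over all $j$, there are at most $n(5/(rh^2))^{2n}$ such pairs. The logarithm of
this number is $O(n\log\frac n{\theta\epsilon\sigma r})$. So for small enough $c'$,
with probability at least $1-\beta$ none of these events occurs.

In that case, \eqref{eq:sandwich} shows that
$R_j(\p)-R_j(\q)\le\theta\epsilon/2+6\Lambda h=\theta\epsilon$ for all $j$ whenever
$\|\p-\q\|_\infty\le\epsilon$. For general $\p$ and $\q$, cut the segment between
them into at most $\|\p-\q\|_\infty/\epsilon+1$ such pieces. This proves the first
assertion. For the second, take $\q=(4,\dots,4)$. There $x_j$ and $X_j$ both lie
in $[0,1/4]$, so $\|\bR(\p)\|_\infty\le1/4+\theta(4+\epsilon)\le1/2$.
\end{proof}

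\paragraph{Remark}
Let $\z^*$ be the equilibrium excess demand. Lemma~\ref{lem:var}
and~\eqref{eq:err} give
$\|\z^t-\z^*\|_\infty\le(\Lambda+1)(\|\p^t-\p^*\|+\epsilon)$ in the setting of
Theorem~\ref{thm:main}. So the demand is also controlled in each individual round,
with no averaging over time.

\section{Asynchronous Updates}
\label{sec:async}

Now suppose that in round $t$ only the sellers in a set $U_t$ update, and that
every seller updates at least once in any $D$ consecutive rounds. A seller
$j\in U_t$ applies~\eqref{eq:rule} with $z_j^t$ replaced by $\tilde z_j^t$, an
arbitrary weighted average of the values $z_j^u$ with
$\max\{0,t-D+1\}\le u\le t$. For instance, it may use the average excess demand
since its last update, as in~\cite{CF08,CC18}. As in~\cite{CC18}, we pay for stale
observations using the progress made by earlier updates.

\begin{theorem}
\label{thm:async}
There is an absolute constant $c>0$ with the following property. Suppose that
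Assumption~\ref{ass:div} holds, that $\epsilon,\beta\in(0,1/2]$, and that
\[
e_{\max}\le\frac{c\,\epsilon\,\sigma^5r^4}{Dn^3\log\frac{nD}{\epsilon\beta\sigma r}} .
\]
Then with probability at least $1-\beta$, for every equilibrium $\p^*$, every
$\lambda\le\sigma/(600D\sqrt\kappa)$, every $\p^0\in\B$, and all schedules,
weights and ways of breaking ties,
\[
\|\p^t-\p^*\|^2\le2K(1-\alpha/2)^{t/D}+2\epsilon^2\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sample} with $\theta=\sigma^2\sqrt{r/(nD)}/5000$. Choose $\bs$
as in the proof of Theorem~\ref{thm:main}, so that~\eqref{eq:err} holds. A price
rises only if it was below $1$ in one of the last $D$ rounds. As
$\exp(D\lambda)\le2$, the prices stay in $\B$.

Let block $k$ consist of rounds $kD,\dots,kD+D-1$, and let
$\Phi_k=F(\p^{kD})-F(\p^*)$. Let $A_k$, $M_k$ and $N_k$ be the sums over this block
of the quantities $\sum_{j\in U_t}P_j(\p^t)$, $M$ and $N$ of Lemma~\ref{lem:prog}.
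Block $-1$ is empty, and $M_{-1}=0$.

Fix $k$. Let $I$ be the union of blocks $k-1$ and $k$, and write $\q=\p^{kD}$,
$G=M_{k-1}+M_k$, and $o_j=\sum_{t\in I}|\omega_j(\p^{t+1})-\omega_j(\p^t)|$. During
$I$, each price is within a factor of $2$ of $q_j$. By Cauchy--Schwarz
and~\eqref{eq:drift},
\[
\sum_jq_jo_j^2\le8D\eta^2G .
\]
One round moves the prices by a squared distance of at most
$4\lambda^2\sum_jp_j^2\delta_j^2\le16\lambda^2M$. So
$\|\p^t-\q\|^2\le16D\eta^2G$ for $t\in I$. Let
$\nu=\max_{t\in I}\|\z^t-\bZ(\p^t)\|_\infty$. By~\eqref{eq:err} and
Lemma~\ref{lem:dist},
\[
\nu^2\le3\theta^2\big(256\,\Phi_k/\sigma^2+16D\eta^2G+\epsilon^2\big).
\]

For $t$ in block $k$ and $j\in U_t$, the observation $\tilde z_j^t$ lies between two
values $z_j^u$ with $u\in I$. Therefore
$|\sqrt{\tilde z_j^t+2}-\omega_j(\p^t)|\le\nu+o_j$, and
\[
N_k\le4nD\nu^2+32D^2\eta^2G .
\]
If $t$ is the first round of block $k$ in which $j$ updates, then $p_j^t=q_j$. So
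the last part of Claim~\ref{clm:scalar} gives $P_j(\q)\le2P_j(\p^t)+24q_jo_j^2$.
Summing over $j$ and using Lemma~\ref{lem:dist},
\[
A_k\ge\frac{\sigma^2}{24\kappa}\Phi_k-96D\eta^2G .
\]

We sum~\eqref{eq:prog} over block $k$ and substitute these bounds. As
$480nD\theta^2\le\sigma^4/(192\cdot256\kappa)$, the result is
\[
\Phi_k-\Phi_{k+1}\ge\frac\alpha2\Big(\Phi_k-\frac{\sigma^2\epsilon^2}{256}\Big)
+\lambda\Big(\frac{M_k}{48}-1305D^2\eta^2G\Big).
\]
Since $D\eta\le1/600$, we have $1305D^2\eta^2\le1/192$. Hence
$V_k=\Phi_k+\lambda M_{k-1}/64$ satisfies
\[
V_{k+1}\le\Big(1-\frac\alpha2\Big)V_k+\frac\alpha2\cdot\frac{\sigma^2\epsilon^2}{256},
\qquad\text{and so}\qquad
V_k\le\Big(1-\frac\alpha2\Big)^k\Phi_0+\frac{\sigma^2\epsilon^2}{256}.
\]
Finally, if $t$ lies in block $k-1$, then $k\ge t/D$ and
\[
\|\p^t-\p^*\|^2\le2\|\p^{kD}-\p^*\|^2+32D\lambda^2M_{k-1}\le512\,V_k/\sigma^2 .
\qedhere
\]
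\end{proof}

\section{A Matching Lower Bound, and General Utilities}
\label{sec:further}

Both results in this section concern the mean market with unit supplies. Their
proofs are in the appendix.

The rate in Theorem~\ref{thm:main} is the product of a step size of order
$\sigma/\sqrt\kappa$ and a responsiveness of order $\sigma^2/\kappa$. One market
can force both factors.

\begin{theorem}
\label{thm:lower}
For every $\sigma\in(0,1]$ and every $n$ divisible by $4$, there is a mean market
with $n$ goods and $\kappa=n$ in which, for every step size $\lambda>0$, one of the
following holds for rule~\eqref{eq:rule}. Either the equilibrium $\p^*$ is
unstable, or there are initial prices arbitrarily close to $\p^*$ for which
$\|\p^t-\p^*\|=\Omega(\varrho^t)$ as $t\to\infty$, where $\varrho>0$ and
$\varrho\ge1-36\sigma^3/\kappa^{3/2}$.
\end{theorem}

Without homotheticity there is in general no potential function, and income effects
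can make demand rise with price. Hildenbrand~\cite{Hi83} showed that a
nonincreasing density of budgets rules this out in the aggregate. Under a slightly
stronger condition, diverse tastes again give a linear rate.

\begin{theorem}
\label{thm:general}
Let the base utilities be arbitrary continuous, locally nonsatiated functions,
perturbed as in Assumption~\ref{ass:div}. Let the budgets be random, independent of
the shocks, with $\sum_i\Ex e_i=1$. Suppose that for some $\gamma\in(0,1)$, each
$e_i$ has a density $\pi_i$ on $(0,\infty)$ such that $a^\gamma\pi_i(a)$ is
nonincreasing. Let $\bZ$ be the expected excess demand, and put
\[
L=\frac2{\sigma r^2},\qquad\mu=\frac{\gamma\sigma^3r^4}{2^{15}\sqrt n}.
\]
Then there is a unique equilibrium $\p^*$. From any $\p^0\in\B$, the rule
$p_j^{t+1}=\min\{2,\max\{r_j,p_j^t+\lambda Z_j(\p^t)\}\}$ with $\lambda=\mu/L^2$
satisfies
\[
\|\p^t-\p^*\|^2\le(1+\mu^2/L^2)^{-t}\,\|\p^0-\p^*\|^2 .
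\]
\end{theorem}

\section{Discussion and Open Questions}
\label{sec:discussion}

The rate in Theorem~\ref{thm:main} is tight, but we have not optimized the
polynomial in~\eqref{eq:large}, and it is large. How many buyers are really needed?
Our asynchronous model has discrete rounds and no warehouses, and it would be good
to treat the full Ongoing Market model of~\cite{CF08}. We also do not know the best
rate in the setting of Theorem~\ref{thm:general}.

Cole and Tao also asked about Proportional Response. For the spending, diversity
does not give a linear rate. Take the mean market with two goods and base utility
$x_1+x_2$, and let every buyer start by splitting its money evenly. By symmetry the
two prices stay equal, so after $t$ rounds buyer $i$ spends in the ratio
$\exp(t(\xi_{i1}-\xi_{i2}))$. The buyers with $|\xi_{i1}-\xi_{i2}|\le1/t$ hold an
$\Omega(1/t)$ share of the money, and they still spend over a quarter of it on the
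wrong good. Is there a natural buyer-side process that does benefit from diversity?

\begin{thebibliography}{99}
\small

\bibitem{AK26} S.~Afiouni and C.~Kroer.
Convergence of pacing dynamics in second-price auction markets.
arXiv:2611.39388, 2026.

\bibitem{ARY14} N.~Avigdor-Elgrabli, Y.~Rabani, and G.~Yadgar.
Convergence of t\^atonnement in Fisher markets. arXiv:1401.6637, 2014.

\bibitem{CJS25} H.~Chen, C.~Jiang, and A.~M.-C. So.
Accelerated price adjustment for Fisher markets with exact recovery of competitive
equilibrium. arXiv:2510.07759, 2025.

\bibitem{CT09} X.~Chen and S.-H. Teng.
Spending is not easier than trading: on the computational equivalence of Fisher and
Arrow--Debreu equilibria. In \emph{ISAAC}, 2009.

\bibitem{CC18} Y.~K. Cheung and R.~Cole.
Amortized analysis of asynchronous price dynamics. In \emph{ESA}, 2018.

\bibitem{CCD13} Y.~K. Cheung, R.~Cole, and N.~R. Devanur.
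Tatonnement beyond gross substitutes? Gradient descent to the rescue.
In \emph{STOC}, 2013.

\bibitem{CF08} R.~Cole and L.~Fleischer.
Fast-converging tatonnement algorithms for one-time and ongoing market problems.
In \emph{STOC}, 2008.

\bibitem{CT19} R.~Cole and Y.~Tao.
Balancing the robustness and convergence of tatonnement. arXiv:1908.00844, 2019.

\bibitem{DDT84} E.~Dierker, H.~Dierker, and W.~Trockel.
Price-dispersed preferences and $C^1$ mean demand.
\emph{Journal of Mathematical Economics}, 13, 1984.

\bibitem{DBW12} J.~C. Duchi, P.~L. Bartlett, and M.~J. Wainwright.
Randomized smoothing for stochastic optimization.
\emph{SIAM Journal on Optimization}, 22, 2012.

\bibitem{GZG23} D.~Goktas, J.~Zhao, and A.~Greenwald.
T\^atonnement in homothetic Fisher markets. In \emph{EC}, 2023.

\bibitem{Gr92} J.-M. Grandmont.
Transformations of the commodity space, behavioral heterogeneity, and the
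aggregation problem. \emph{Journal of Economic Theory}, 57, 1992.

\bibitem{Hi83} W.~Hildenbrand.
On the ``law of demand''. \emph{Econometrica}, 51(4):997--1020, 1983.

\bibitem{Ho55} H.~S. Houthakker.
The Pareto distribution and the Cobb--Douglas production function in activity
analysis. \emph{Review of Economic Studies}, 23, 1955.

\bibitem{NGK25} T.~Nan, Y.~Gao, and C.~Kroer.
On the convergence of t\^atonnement for linear Fisher markets. In \emph{AAAI}, 2025.

\bibitem{Qu97} J.~K.-H. Quah.
The law of demand when income is price dependent.
\emph{Econometrica}, 65(6):1421--1442, 1997.

\bibitem{ST04} D.~A. Spielman and S.-H. Teng.
Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial
time. \emph{Journal of the ACM}, 51, 2004.

\bibitem{VY11} V.~V. Vazirani and M.~Yannakakis.
Market equilibrium under separable, piecewise-linear, concave utilities.
\emph{Journal of the ACM}, 58, 2011.

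\bibitem{Wa26} X.~Wang.
Equilibrium stability and uniqueness with a large number of commodities and patient
consumers. arXiv:2605.02817, 2026.

\end{thebibliography}

\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Claim~\ref{clm:scalar}]
Let $\tilde\omega=\sqrt{\tilde z+2}$ and $k=|\min\{z,1\}-\min\{\tilde z,1\}|$, so
that $|T(z)-T(\tilde z)|\le k$. With $a=\min\{\omega,\sqrt3\}$ and
$\tilde a=\min\{\tilde\omega,\sqrt3\}$, we have
\[
k=|a^2-\tilde a^2|\le2\sqrt3\,|a-\tilde a|\le2\sqrt3\,\zeta .
\]
Also $\omega|a-\tilde a|\le\sqrt3\,\zeta$. This is clear unless
$\tilde\omega<\sqrt3<\omega$, and in that case
$\omega(\sqrt3-\tilde\omega)\le\sqrt3(\omega-\tilde\omega)$. Hence
$\omega k\le6\zeta$.

Next, $\omega^2T(z)^2\le3zT(z)$. Indeed, for $z\le1$ we have $\omega^2\le3$ and
$T(z)^2\le zT(z)$, and for $z>1$ we have $z+2\le3z$. The first inequality follows,
as $\omega^2T(\tilde z)^2\le2\omega^2T(z)^2+2\omega^2k^2$.

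For the second inequality, we may assume that $T(z)\ne T(\tilde z)$, and it suffices
to show that $|z|k\le\frac12zT(z)+36\zeta^2$. If $z\ge-\ell$, then
$z^2\le2\omega^2zT(z)$, because $\omega^2\ge\max\{1/2,z\}$. So
\[
|z|k\le6\zeta\sqrt{2zT(z)}\le\tfrac12zT(z)+36\zeta^2 .
\]
If $z<-\ell$, then $\tilde z>-\ell$, and so $|z|\le\ell+k$. As $\ell^2\le zT(z)$,
\[
|z|k\le\tfrac12\ell^2+\tfrac32k^2\le\tfrac12zT(z)+18\zeta^2 .
\]

Finally, the continuous function $\sqrt{zT(z)}$ equals $\sqrt{\ell|z|}$, $|z|$ and
$\sqrt z$ on the ranges $z<-\ell$, $-\ell\le z\le1$ and $z>1$. Its derivative in
$\omega$ is bounded in absolute value by $\sqrt2$, $2\sqrt3$ and $\sqrt3$ on these
ranges, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=n/4$. Divide the goods into sets $G_1$, $G_2$ and $G_3$ of sizes $k$, $k$ and
$2k$, and let every reserve price be $1/(2n)$. There are two buyers, each with
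budget $1/2$, whose base utilities are
\[
\prod_{j\in G_1}x_j^{1/k}+\prod_{j\in G_2}x_j^{1/k}
\qquad\text{and}\qquad\min_{j\in G_3}x_j .
\]
Then $\kappa=n$. By symmetry, the mean market clears when every price is $1/n$. Near
this point, the update is the smooth map $\y\mapsto\y+\lambda\bZ$, and it acts on
$G_1\cup G_2$ and on $G_3$ separately.

Add $h$ to the log prices in $G_1$ and subtract $h$ from those in $G_2$. The first
buyer spreads its budget evenly over $G_1$ if its average shock on $G_1$ exceeds that
on $G_2$ by more than $2h$, and over $G_2$ otherwise. The difference of the averages
is Gaussian with variance $2\sigma^2/k$. For $j\in G_1$, $X_j$ is $2\exp(-h)$ times
the probability of the first event. So $dX_j/dh=-\Gamma$ at $h=0$, where
$\Gamma=1+\sqrt{n/\pi}/\sigma$. For $j\in G_2$ the derivative is $\Gamma$. Thus the
Jacobian of the update has the eigenvalue $1-\lambda\Gamma$, and $\p^*$ is unstable
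if $\lambda>2/\Gamma$.

Now let $\lambda\le2/\Gamma<1$, and start $G_1\cup G_2$ at equilibrium. The second
buyer's shares $w_j$ are proportional to $p_j\exp(-\xi_j)$. Differentiating, we find
that on $G_3$ the Jacobian of the update at $\p^*$ is
$I-\lambda\frac n2\Ex[\bw\bw^{\mathsf T}]$. By symmetry,
$\frac n2\Ex[\bw\bw^{\mathsf T}]$ has eigenvalue $1$ on the constant vector, and
eigenvalue $\Gamma'=\frac n4\Ex(w_j-w_l)^2>0$ on its orthogonal complement, where
$j\ne l$ are any two goods in $G_3$.

Let $\bar\xi$ be this buyer's average shock on $G_3$. By the AM--GM inequality,
$\sum_{j\in G_3}\exp(-\xi_j)\ge2k\exp(-\bar\xi)$. Hence
\begin{align*}
\Gamma'&\le\frac1n\,\Ex\big(\exp(\bar\xi-\xi_j)-\exp(\bar\xi-\xi_l)\big)^2\\
&=\frac2n\exp(-\sigma^2/k)\big(\exp(2\sigma^2)-\exp(\sigma^2)\big)
\le\frac{10\sigma^2}n .
\end{align*}
So this Jacobian is symmetric with eigenvalues in $(0,1)$, and the largest is
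$\varrho\ge1-2\Gamma'/\Gamma\ge1-36\sigma^3/n^{3/2}$.

Let $\bu^t=\y^t-\y^*$, and take $\bu^0$ to be a short eigenvector for $\varrho$. Fix
$\varrho_1$ with $\varrho<\varrho_1<\sqrt\varrho$. If $\|\bu^0\|$ is small enough,
then $\|\bu^t\|\le\varrho_1^t\|\bu^0\|$ for all $t$. So the nonlinear part of the
update in round $t$ is $O(\varrho_1^{2t}\|\bu^0\|^2)$. As
$\sum_t(\varrho_1^2/\varrho)^t$ converges, the component of $\bu^t$ along $\bu^0$ is
at least $\varrho^t(\|\bu^0\|-O(\|\bu^0\|^2))$, which is $\Omega(\varrho^t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix any measurable choice of demands for the base utilities. Let $\bb_i$ be buyer
$i$'s spending vector at $\p$; by local nonsatiation, it sums to $e_i$. As before,
$\bW=\sum_i\Ex\bb_i$ is a Gaussian convolution in $\y$, and $\bX=\bW/\p$. Let $J$ be
the Jacobian of $\bW$ in $\y$, and let
$Q(\bu)=\sum_i\Ex[(\bu\cdot\bb_i)^2/e_i]\le\|\bu\|^2$. Differentiating the Gaussian
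density and applying Cauchy--Schwarz, as in the Cram\'er--Rao bound, gives
\begin{equation}
\label{eq:cr}
|\bu^{\mathsf T}J\bv|
=\sigma^{-2}\Big|\sum_i\Ex[(\bu\cdot\bb_i)(\bv\cdot\bxi_i)]\Big|
\le\sqrt{Q(\bu)}\;\|\bv\|/\sigma .
\end{equation}
Since $\nabla\bX=\diag(\p)^{-1}(J-\diag\bW)\diag(\p)^{-1}$, the map $\bX$ is
$L$-Lipschitz on $\B$. By Brouwer's theorem the update rule has a fixed point
$\p^*$. It is an equilibrium, because $Z_j<0$ when $p_j=2$.

\smallskip\noindent
{\bf Step 1}: a quantitative law of demand.\\
Fix a buyer, its shock, and prices $\p,\q$. Let $\x(\p,a)$ be its demand with budget
$a$, and let $\pi$ be its budget density. Put $\phi(a)=\q\cdot\x(\p,a)$ and
$\psi(b)=\p\cdot\x(\q,b)$. For all $a,b>0$, either $b\le\phi(a)$ or $a\le\psi(b)$.
Otherwise, by local nonsatiation, each of the two bundles would be strictly better
than the other. Thus
\[
\big(\mathbf 1[b\le\phi(a)]-\mathbf 1[b\le a]\big)
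+\big(\mathbf 1[a\le\psi(b)]-\mathbf 1[a<b]\big)\ge0 .
\]
Each bracket vanishes unless $a/b$ lies in a fixed bounded interval. So we may
multiply by $\pi(b)$ and integrate, which yields
\[
\int_0^\infty\!\!\int_a^{\phi(a)}\pi(b)\,db\,da
+\int_0^\infty\pi(b)(\psi(b)-b)\,db\ge0 .
\]
Let $H(v)=\int_1^v(1-u^{-\gamma})\,du$. Averaging over the budget $e$,
\begin{align*}
\Ex\big[(\q-\p)\cdot(\x(\p,e)-\x(\q,e))\big]
&=\Ex[\phi(e)-e]+\Ex[\psi(e)-e]\\
&\ge\int_0^\infty\!\!\int_a^{\phi(a)}(\pi(a)-\pi(b))\,db\,da
\ \ge\ \Ex\big[e\,H(\phi(e)/e)\big].
\end{align*}
The last step uses $\pi(b)\le(b/a)^{-\gamma}\pi(a)$ for $b\ge a$, and the reverse
inequality for $b\le a$.

\smallskip\noindent
{\bf Step 2}: a local bound.\\
For a direction $\bd\ne0$, let $\bu=\bd/\p$, $A=\sum_jW_ju_j^2$, and
\[
C=-\bd^{\mathsf T}\nabla\bX\,\bd=A-\bu^{\mathsf T}J\bu .
\]
In Step 1 take $\q=\p+h\bd$, so that $\phi(e_i)/e_i=1+h\,\bu\cdot\bb_i/e_i$. Average
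over the shocks, sum over the buyers, divide by $h^2$, and let $h\to0$. As
$H(1+v)=\gamma v^2/2+O(|v|^3)$, we get $C\ge\gamma Q(\bu)/2\ge0$.
By~\eqref{eq:cr}, $A\le C+\sqrt{2C/\gamma}\,\|\bu\|/\sigma$. One of the two terms on
the right is at least $A/2$. Since $A\le\|\bu\|^2$, in either case
\begin{equation}
\label{eq:local}
C\ge\frac{\gamma\sigma^2A^2}{8\|\bu\|^2}.
\end{equation}

\smallskip\noindent
{\bf Step 3}: for $\p\in\B$ and $\bd=\p-\p^*$, we have
$-\bd\cdot\bZ(\p)\ge\mu\|\bd\|^2$.\\
Let $C_h$ be the value of $C$ at $\p^*+h\bd$. Then
\[
-\bd\cdot\bZ(\p)=\sum_j-d_jZ_j(\p^*)+\int_0^1C_h\,dh,
\]
and all the terms on the right are nonnegative. Call $j$ \emph{slack} if
$X_j(\p^*)<1/2$. A slack good has $0\le d_j\le2$, so $-d_jZ_j(\p^*)\ge d_j^2/4$. We
are done if the slack goods account for half of $\|\bd\|^2$.

Otherwise, let $h\le1/(8L\sqrt n)$. As $\|\bd\|\le2\sqrt n$, each good that is not
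slack has $X_j\ge1/4$ at $\p^*+h\bd$. So at that point $A\ge\|\bd\|^2/16$, while
$\|\bu\|\le\|\bd\|/r$. By~\eqref{eq:local},
$C_h\ge\gamma\sigma^2r^2\|\bd\|^2/2^{11}$. Integrating over these $h$ gives the
bound.

\smallskip\noindent
{\bf Step 4}: convergence.\\
The next price vector $\p'$ is the projection of $\p+\lambda\bZ(\p)$ onto $\B$. Let
$\bd'=\p'-\p^*$. By the projection inequality, Step 3 at $\p'$, and the Lipschitz
bound,
\begin{align*}
\|\bd'\|^2&\le\|\bd\|^2-\|\p'-\p\|^2+2\lambda\,\bZ(\p)\cdot\bd'\\
&\le\|\bd\|^2-\|\p'-\p\|^2-2\lambda\mu\|\bd'\|^2+2\lambda L\|\p'-\p\|\,\|\bd'\|\\
&\le\|\bd\|^2-(2\lambda\mu-\lambda^2L^2)\|\bd'\|^2 .
\end{align*}
With $\lambda=\mu/L^2$, this is the claimed contraction. Every equilibrium is a
fixed point of the rule, so $\p^*$ is the only one.
\end{proof}

\end{document}
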